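# How many Tikhonov solves does the discrepancy principle need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of Tikhonov problems that must be solved to satisfy the discrepancy equation to relative accuracy $\varepsilon$. The inverse problem is linear, the fidelity is a squared Hilbert norm, and the penalty is an arbitrary convex functional. The solves are exact, the penalty is accessed only through them, and a bracket of fixed ratio for the parameter is given. Let $L=\log_2(1/\varepsilon)$. The best methods that vary only the parameter and the data need of order $L$ solves in the worst case, and of order $L/\log L$ on average over the noise level. If one row may be appended to the operator, these numbers drop to $\sqrt L$ and $\log L$. A single algorithm attains both, with no smoothness assumption on the penalty. Both orders are optimal, already in two dimensions, even if the solver accepts every convex quadratic fidelity.

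*Keywords:* discrepancy principle; nonsmooth Tikhonov regularization; regularization parameter; oracle complexity; quadratic convergence.

## 1. Introduction

We study the cost of choosing the regularization parameter for a linear inverse problem

$$Kx=y^\delta. \tag{1.1}$$

Here $K$ is a bounded linear operator from a Banach space $X$ into a real Hilbert space $Y$, and $\delta>0$ is the noise level. Given a convex penalty $\psi$, such as the $\ell^1$ norm, total variation or the elastic net, let $x_\eta$ minimize

$$J_\eta(x)=\tfrac12\|Kx-y^\delta\|^2+\eta\psi(x). \tag{1.2}$$

The discrepancy principle (Morozov, 1966) asks for a solution $\eta^\dagger$ of

$$d(\eta):=\|Kx_\eta-y^\delta\|=\delta. \tag{1.3}$$

We call $\eta$ an *$\varepsilon$-solution* if $|d(\eta)-\delta|\le\varepsilon\delta$, and write $L=\log_2(1/\varepsilon)$. Each evaluation of $d$ requires a nonsmooth minimization, so the number of these minimizations is the natural measure of cost.

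For quadratic penalties, (1.3) can be treated by model functions (Kunisch & Zou, 1998; Xie & Zou, 2002). Combinations of bisection and Newton's method solve such secular equations in $O(\log L)$ steps (Ye, 1994). Jin *et al.* (2012) carried model functions over to nonsmooth penalties, combined them with a secant method, and observed fast convergence, for which they proved no rate. Level-set methods, which solve a related scalar equation, need $O(L)$ steps (van den Berg & Friedlander, 2008; Aravkin *et al.*, 2019). Local superlinear convergence of secant methods is known when $d$ is semismooth and nondegenerate (Li *et al.*, 2024; Ma *et al.*, 2026). We know of no bound better than $O(L)$ that holds for every convex penalty.

All these methods adjust one scalar. A Tikhonov solver, however, also takes the operator and the data as input. We show that this freedom changes the complexity of the problem. After appending one row to $K$, at most $8\sqrt L+7$ solves suffice for every convex penalty, once $\eta^\dagger$ is known within a factor $9/8$. For almost every attainable $\delta$, the same algorithm converges quadratically. In contrast, methods that change only $\eta$ and the data cannot improve on the worst-case order of bisection, and gain only a factor $\log L$ on average over $\delta$. We prove matching upper and lower bounds in all four cases (Theorem 2.4). In particular, no method based on solves with quadratic fidelities can improve on the order $\sqrt L$.

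Our basic step is a linearized augmented Lagrangian step. It is closely related to stabilized sequential quadratic programming (Wright, 1998), and local quadratic convergence of such Newton-type steps under stability assumptions is a known principle (Bonnans, 1994). Becker *et al.* (2019) use the link between rank-one modifications and scalar equations in the opposite direction. Our lower bounds use the resisting oracles of Nemirovsky & Yudin (1983). For scalar root finding, see Sikorski (1982) in the worst case and Novak *et al.* (1995) on average. The contributions here are the global bounds, the average-case bounds without smoothness, and the constructions showing that they are sharp.

Section 2 collects properties of (1.3) and states the main theorem. Section 3 gives the algorithms, and Section 4 the lower bounds.

## 2. Properties and complexity of the discrepancy equation

We work under the following conditions.

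**ASSUMPTION 2.1**

(a) The functional $\psi:X\to\mathbb R\cup\{+\infty\}$ is proper and convex.

(b) For all $\eta>0$, $g\in Y$ and $c\in\mathbb R$, the functional $J_\eta(x)+\frac12(\langle g,Kx\rangle-c)^2$ has a minimizer.

(c) Equation (1.3) has a solution $\eta^\dagger>0$.

Condition (b) follows from the usual coercivity and lower semicontinuity assumptions on $J_\eta$.

### 2.1 *The residual*

Put $r(x)=(Kx-y^\delta)/\delta$ and $r_\eta=r(x_\eta)$. We call $(r,p)\in Y\times Y$ a *stationary pair* if $r=r(x)$ for a minimizer $x$ of $\psi+\delta^2\langle p,r(\cdot)\rangle$. Adding the minimality inequalities of two such pairs gives

$$\langle p-p',r-r'\rangle\le0. \tag{2.1}$$

If $S$ is differentiable and $x$ minimizes $\psi+\delta^2S(r(\cdot))$, then $(r(x),\nabla S(r(x)))$ is stationary. To see this, compare $x$ with $x+\theta(x'-x)$, use the convexity of $\psi$, and let $\theta\downarrow0$. In particular, $(r_\eta,r_\eta/\eta)$ is stationary. The first lemma lists standard consequences.

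**LEMMA 2.2** Let $\eta,\eta'>0$.

(a) Every stationary pair satisfies $\|r_\eta-r\|\le\|r-\eta p\|$. In particular, $r_\eta$ does not depend on the choice of $x_\eta$.

(b) The function $d$ is nondecreasing, and $d(\eta)/\eta$ is nonincreasing. Hence $d$ is continuous and positive.

(c) There holds $\|r_\eta-r_{\eta'}\|^2\le\big|\|r_\eta\|^2-\|r_{\eta'}\|^2\big|$.

*Proof.* By (2.1), $\|r_\eta-r\|^2\le\langle\eta p-r,r_\eta-r\rangle$, which gives (a). For the pairs belonging to $\eta$ and $\eta'$, inequality (2.1) reads

$$(\eta+\eta')\|r_\eta-r_{\eta'}\|^2\le(\eta-\eta')\big(\|r_\eta\|^2-\|r_{\eta'}\|^2\big).$$

This gives (c) and the monotonicity of $d$. For $\eta>\eta'$, part (a) yields $\|r_\eta-r_{\eta'}\|\le(\eta/\eta'-1)\|r_{\eta'}\|$, so $d(\eta)\le(\eta/\eta')d(\eta')$. □

By (c), the unit vector $u=r_{\eta^\dagger}$ is the same for all solutions of (1.3). For $\varepsilon\le1$, every $\varepsilon$-solution satisfies

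$$\|r_\eta-u\|^2\le\big|\|r_\eta\|^2-1\big|\le3\varepsilon. \tag{2.2}$$

For $\sigma\in[0,1]$, we call the problem *$\sigma$-regular* if some solution $\eta^\dagger$ satisfies

$$|d(\eta)-\delta|\ge\sigma\delta\,|\ln(\eta/\eta^\dagger)|\qquad\text{whenever }|\ln(\eta/\eta^\dagger)|\le1. \tag{2.3}$$

Every problem is $0$-regular. For $\sigma>0$ the condition excludes a flat crossing, but it requires no differentiability. It holds for most noise levels.

**LEMMA 2.3** Fix $K$, $y^\delta$, $\psi$ and $0<\eta_1<\eta_2$, and let $0<\sigma\le\frac12$. The numbers $\ln\delta\in[\ln d(\eta_1),\ln d(\eta_2)]$ for which the problem is not $\sigma$-regular lie in a set of measure at most $12\sigma(2+\ln(\eta_2/\eta_1))$.

*Proof.* Let $g(s)=\ln d(e^s)$, and let $\nu$ be the image under $g$ of Lebesgue measure on $[\ln\eta_1-1,\ln\eta_2+1]$. For an exceptional $z=\ln\delta$, choose $s^\dagger\in[\ln\eta_1,\ln\eta_2]$ with $g(s^\dagger)=z$. There is an $s$ with $0<|s-s^\dagger|\le1$ and $|e^{g(s)-z}-1|<\sigma|s-s^\dagger|$. Hence $|g(s)-z|\le h:=2\sigma|s-s^\dagger|$. By monotonicity,

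$$\frac{\nu([z-h,z+h])}{2h}\ge\frac{|s-s^\dagger|}{2h}=\frac1{4\sigma}.$$

By the Hardy–Littlewood maximal inequality, the points at which such a quotient reaches $T$ have measure at most $3\nu(\mathbb R)/T$. □

### 2.2 *Cost model and main theorem*

A *solve* returns a minimizer of

$$\tfrac12\langle MKx,Kx\rangle-\langle b,Kx\rangle+\psi(x), \tag{2.4}$$

where $b\in Y$ and $M$ is a bounded, self-adjoint, positive semidefinite operator on $Y$. The solve is *classical* if $M=\eta^{-1}I$. A classical solve is thus problem (1.2), possibly with modified data.

An algorithm knows $K$, $y^\delta$, $\delta$ and $\varepsilon$, chooses its solves adaptively, and must return an $\varepsilon$-solution. It learns about $\psi$ only through the solves. In the lower bounds, each solve may also reveal the germ of $\psi$ at the minimizer, and hence its value and any derivatives. Model function, secant and Newton methods for (1.3) are therefore algorithms with classical solves.

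Starting from any guess $\eta_0$, one can test $\eta_02^{\pm2^j}$, $j=0,1,\dots$, and then bisect in $\ln\eta$. This brackets a solution within a fixed ratio after $O(\log(2+|\ln(\eta_0/\eta^\dagger)|))$ solves. We therefore normalize the bracket and consider two classes.

- $\mathcal P_\sigma$ consists of all $\sigma$-regular problems with a solution $\eta^\dagger\in[\frac14,4]$. The cost of an algorithm is its largest number of solves on this class.
- $\mathcal Q$ consists of all $(K,y^\delta,\psi)$ with $d(\frac14)\le1$ and $d(4)\ge2$. With these held fixed, $\delta$ is drawn uniformly from $[1,2]$. The cost is the supremum over $\mathcal Q$ of the mean number of solves.

The notation $\asymp$ means equality up to absolute constant factors.

**THEOREM 2.4** Let $0\le\sigma\le\frac18$, and let $\varepsilon$ be smaller than a suitable absolute constant. The least possible cost of a deterministic algorithm is as follows.

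| Class | Classical solves | All solves (2.4) |
|---|---|---|
| $\mathcal P_\sigma$ | $\asymp L$ | $\asymp\sqrt{\min\{L,\log_2(1/\sigma)\}}+\log L$ |
| $\mathcal Q$ | $\asymp L/\log L$ | $\asymp\log L$ |

In particular, with all solves the cost on $\mathcal P_0$ is $\asymp\sqrt L$. For fixed $\sigma>0$ it is $\log_2L+O(1)$. The right column is attained by one algorithm, which does not know $\sigma$ and appends at most one row to $K$. The orders in the table remain the same for the expected cost of randomized algorithms that always return an $\varepsilon$-solution.

The proof is completed at the end of Section 4.

## 3. Numerical algorithms

### 3.1 *The bordered functional*

For $v\in Y$, the linearization of $\frac12(\|r\|^2-1)$ at $v$ is

$$\ell(r)=\langle v,r\rangle-\tfrac12(1+\|v\|^2)=\tfrac12(\|r\|^2-1)-\tfrac12\|r-v\|^2. \tag{3.1}$$

Given $\eta,w>0$, the operation $\operatorname{Step}(v,\eta,w)$ computes a minimizer $x$ of

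$$J_\eta(x)+\tfrac12w\delta^2\ell(r(x))^2. \tag{3.2}$$

This is an ordinary Tikhonov functional for the operator $x\mapsto(Kx,\sqrt w\langle v,Kx\rangle)$. Put $v_+=r(x)$ and $t=w\ell(v_+)$. If $t>-1$, the step returns $(v_+,\eta_+,\beta_+)$, where

$$\eta_+=\frac\eta{1+t},\qquad\beta_+=\frac{|t|}{1+t}\|v_+-v\|+\big|\|v_+\|-1\big|. \tag{3.3}$$

We call a triple $(v,\eta,\beta)$ *certified* if $\|v-r_\eta\|+\big|\|v\|-1\big|\le\beta$. In that case $\eta$ is a $\beta$-solution.

Every returned triple is certified. Indeed, the pair $(v_+,(v_++tv)/\eta)$ is stationary, so Lemma 2.2(a) bounds $\|v_+-r_{\eta_+}\|$ by the first term of $\beta_+$.

The next lemma is the key estimate. A parameter with relative error $a$ allows one step to contract the residual error by $\sqrt{2a}$, whatever the penalty.

**LEMMA 3.1** Let $0<a\le\frac18$ and $R>0$. Suppose that $|\eta/\eta^\dagger-1|\le a$ for some solution $\eta^\dagger$, and that $\|v-u\|\le R$. Then $\operatorname{Step}(v,\eta,a/R^2)$ satisfies

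$$|t|\le2a,\qquad\|v_+-u\|\le\sqrt{2a}\,R,\qquad\beta_+\le\min\{R,\;4aR+7R^2\}.$$

*Proof.* Put $w=a/R^2$, $s=\eta/\eta^\dagger-1$, $\rho=\|v_+-u\|$ and $\kappa=\frac w2\|v-u\|^2\in[0,\frac a2]$. Apply (2.1) to the pairs $(v_+,(v_++tv)/\eta)$ and $(u,u/\eta^\dagger)$. This gives

$$\big\langle(v_+-u)+s(v-u)+(t-s)v,\;v_+-u\big\rangle\le0.$$

By (3.1), $\langle v,v_+-u\rangle=\ell(v_+)-\ell(u)=(t+\kappa)/w$. Also, $|s\langle v-u,v_+-u\rangle|\le\frac12a^2R^2+\frac12\rho^2$. Therefore

$$\rho^2+\frac2w(t-s)(t+\kappa)\le a^2R^2. \tag{3.4}$$

Since $(t-s)(t+\kappa)\ge-\frac14(s+\kappa)^2\ge-\frac9{16}a^2$, we obtain $\rho^2\le(a+\frac98)aR^2\le2aR^2$.

Inequality (3.4) also gives $(t-s)(t+\kappa)\le a^3/2$. If $|t|>2a$, the two factors would have the same sign and modulus larger than $a$. Hence $|t|\le2a$.

Now $\rho\le R/2$, $\|v_+-v\|\le\frac32R$ and $1+t\ge\frac34$. The first term of $\beta_+$ is thus at most $4aR\le R/2$. The second is at most $\rho\le R/2$. By (3.1), it is also at most

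$$\big|\|v_+\|^2-1\big|=\big|2t/w+\|v_+-v\|^2\big|\le7R^2.\qquad\square$$

For regular problems, the weight can be read off from the certificate.

**LEMMA 3.2** Let the problem be $\sigma$-regular with $\sigma>0$, and let $(v,\eta,\beta)$ be certified with $0<\beta\le\sigma^2/72$. Then $\operatorname{Step}(v,\eta,1/\beta)$ has $t>-1$ and

$$\beta_+\le171\,\sigma^{-3}\beta^2.$$

*Proof.* Since $\beta<\sigma$, condition (2.3) and the monotonicity of $d$ give $|\ln(\eta/\eta^\dagger)|\le\beta/\sigma$. Thus $|\eta/\eta^\dagger-1|\le2\beta/\sigma$. By Lemma 2.2(a), $\|r_\eta-u\|\le2\beta/\sigma$, and so $\|v-u\|\le3\beta/\sigma$. Apply Lemma 3.1 with $R=3\beta/\sigma$ and $a=9\beta/\sigma^2$, for which $a/R^2=1/\beta$. □

### 3.2 *Two algorithms*

One bisection halves the number $a$ in Lemma 3.1. If bisections and bordered steps alternate, the $k$th bordered step therefore gains about $k/2$ binary digits. Algorithm 1 uses this alternation as a safeguard for the step of Lemma 3.2.

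**Algorithm 1** Bordered hybrid method

1. Take $\underline\eta<\overline\eta\le\frac98\underline\eta$ with $d(\underline\eta)\le\delta\le d(\overline\eta)$. Set $z=0\in Y$, $R=1$, $a=\frac18$ and $\beta=\infty$.
2. If $\beta\le\varepsilon$, output the stored $\eta$ and stop.
3. If $\beta\le\frac12$, perform $\operatorname{Step}(v,\eta,1/\beta)$. If this step has $t>-1$ and $\beta_+\le\beta^{3/2}$, store its output as $(v,\eta,\beta)$ and go to line 2.
4. Perform $\operatorname{Step}(z,\overline\eta,a/R^2)$. If $\beta_+<\beta$, store its output as $(v,\eta,\beta)$.
5. Set $z\leftarrow v_+$ and $R\leftarrow\sqrt{2a}\,R$, and then $a\leftarrow a/2$.
6. Evaluate $d$ at the midpoint of $[\underline\eta,\overline\eta]$, and keep a half with $d(\underline\eta)\le\delta\le d(\overline\eta)$. Go to line 2.

**THEOREM 3.3** Let Assumption 2.1 hold and let $0<\varepsilon\le\frac12$. Algorithm 1 returns an $\varepsilon$-solution after at most

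$$8\sqrt L+7$$

solves. If the problem is $\sigma$-regular with $\sigma>0$, the number of solves is also at most

$$\log_2L+20\sqrt{\log_2(1/\sigma)}+39.$$

*Proof.* The stored triple is certified, so the output is correct.

Number the passes through lines 4–6 by $k=0,1,\dots$. At the start of pass $k$, we have $a=2^{-k-3}$ and $R=R_k:=2^{-k(k+3)/4}$. We claim that at this point

$$\overline\eta/\underline\eta-1\le a\qquad\text{and}\qquad\|z-u\|\le R.$$

This holds for $k=0$ because $\|u\|=1$. Bisection preserves the first inequality. The bracket always contains a solution, so Lemma 3.1 preserves the second. The same lemma shows that $\beta\le R_k\le2^{-k^2/4}$ after pass $k$.

Fix $\tau\in[\varepsilon,\frac12]$, put $\Lambda=\log_2(1/\tau)$, and count the solves in the iterations that begin with $\beta>\tau$. There are at most $2\sqrt\Lambda+2$ passes through lines 4–6. Each costs at most three solves, including a rejected step in line 3. Each accepted step in line 3 multiplies $\log_2(1/\beta)\ge1$ by at least $\frac32$, so there are at most $1+\log_{3/2}\Lambda\le1+2\sqrt\Lambda$ of them. The total is at most $8\sqrt\Lambda+7$. The choice $\tau=\varepsilon$ proves the first bound.

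For the second, put $A=171\sigma^{-3}$ and $\tau=\max\{\varepsilon,A^{-2}\}$. Then $\Lambda\le15+6\log_2(1/\sigma)$. Once $\beta\le A^{-2}$, Lemma 3.2 gives $\beta_+\le A\beta^2\le\beta^{3/2}$, so every further step in line 3 is accepted. Since $A\beta\le\frac12$ and $A\beta_+\le(A\beta)^2$, at most $\lceil\log_2L\rceil$ further solves are needed. Adding the two counts proves the claim. □

**COROLLARY 3.4** Fix $K$, $y^\delta$ and $\psi$. For almost every $\delta$ in the range of $d$, the error bounds $\beta$ of Algorithm 1 converge at least quadratically. Including the initial bisections, the cost of the algorithm on $\mathcal Q$ is at most $\log_2L+C$, with an absolute constant $C$.

*Proof.* By Lemma 2.3, almost every such $\delta$ gives a $\sigma$-regular problem for some $\sigma>0$. The last part of the preceding proof then applies.

On $\mathcal Q$, five bisections in $\ln\eta$ produce the bracket in line 1. The density of $\ln\delta$ is at most 2. By Lemma 2.3, the problem fails to be $2^{-j}$-regular with probability at most $116\cdot2^{-j}$ for each $j\ge1$. Hence the least $j\ge1$ for which it is $2^{-j}$-regular has bounded mean. Now take the mean of the second bound in Theorem 3.3. □

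**REMARK 3.5** Let $\psi$ be the $\ell^1$ norm on $\mathbb R^N$, let $K$ be injective, and let the problem belong to $\mathcal Q$. For a fixed sign pattern, the optimality conditions define a convex set of pairs $(x,\eta)$. The sign pattern of $x_\eta$ therefore changes at fewer than $3^N$ points $\eta_i$, and exponentially many changes can occur (Mairal & Yu, 2012).

An $\varepsilon$-solution has the sign pattern of $x_{\eta^\dagger}$ unless $|d(\eta_i)-\delta|\le2\varepsilon$ for some $i$. With $\varepsilon=6^{-N}/4$, Algorithm 1 thus finds the exact sign pattern with probability at least $1-2^{-N}$. It uses at most $\log_2N+O(1)$ solves on average, whatever the condition number of $K$.

We next consider classical solves. For a problem in $\mathcal Q$, put $G(\eta)=\min\{1,\max\{0,d(\eta)-1\}\}$. An interval $[\eta_1,\eta_2]$ *brackets* if $G(\eta_1)<\delta-1\le G(\eta_2)$.

**Algorithm 2** Secant method on a grid

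1. Set $m=1+\lceil L^{1/3}\rceil$, $D=\lceil(L+4)/\log_2m\rceil$ and $I=[\frac14,4]$. Repeat lines 2 and 3 a total of $D$ times.
2. Divide $I$ into $m$ equal cells. Find the cell in which the chord of $G$ over $I$ takes the value $\delta-1$, and evaluate $G$ at its ends.
3. If this cell brackets, make it the new $I$. Otherwise find the bracketing cell by binary search and make that the new $I$.
4. Output any point of $I$.

**THEOREM 3.6** On $\mathcal Q$, Algorithm 2 returns an $\varepsilon$-solution for every $\delta\in(1,2)$, and its cost is $O(L/\log L)$.

*Proof.* By Lemma 2.2(b) and $d(\frac14)\le1$, the functions $d$ and $G$ are 4-Lipschitz on $[\frac14,4]$. The final cell contains a solution, so the error is at most $15m^{-D}\le\varepsilon\delta$.

Condition on the current interval $I$. Let $\pi_1,\dots,\pi_m$ be the probabilities that its cells bracket, and put

$$\Pi_j=\pi_1+\dots+\pi_j,\qquad H_I=\sum_j\pi_j\ln(m\pi_j).$$

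The relative position $\theta$ of $\delta-1$ in $G(I)$ is uniform on $(0,1)$. The correct cell is found by comparing $\theta$ with the numbers $\Pi_j$, and the predicted cell by comparing it with the numbers $j/m$. By Pinsker's inequality, the prediction fails with probability at most

$$\sum_j|\Pi_j-j/m|\le m\sqrt{H_I/2}.$$

By the chain rule for relative entropy, the means of $H_I$ over the $D$ levels add up to the relative entropy of the final cell with respect to the uniform distribution. Each final cell has probability at most $15m^{-D}$, so this sum is at most $\ln15$. By the Cauchy–Schwarz inequality, the mean number of failures is at most $2m\sqrt D$. The cost is therefore at most $2D+2m\sqrt D\lceil\log_2m\rceil=O(L/\log L)$. □

The two endpoint values of $\delta$ can be treated by bisection without changing the mean cost.

## 4. Lower bounds and discussions

Throughout this section, $X=Y=\mathbb R^2$ and $K=I$. We place the origin at the data, so that $y^\delta=0$ and $d(\eta)=\|x_\eta\|$. All penalties are finite and strongly convex. Hence (2.4) has a unique minimizer, which we call the *answer* to $(M,b)$.

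### 4.1 *Resisting trees*

A *stage* is a pair $(\psi,U)$ consisting of a penalty and an open set. A *resisting tree* of depth $D$ is a tree of stages in which every stage $(\psi,U)$ of depth less than $D$ has four children $(\psi',U')$ with the following properties.

(T1) There holds $U'\subset U$, and $\psi'=\psi$ outside a compact subset of $U$.

(T2) For every permitted $(M,b)$, there is a child whose answer lies outside its set $U'$.

A leaf $(\psi,U)$ is *missed* by an algorithm if the parameter $\eta$ that it returns for $\psi$ has $x_\eta\notin U$.

**LEMMA 4.1** Let a deterministic algorithm use at most $n$ permitted solves, and let all classical solves be permitted. If $D\ge n+1$, the algorithm misses a leaf. If $D\ge8(n+1)$, it misses at least half of the leaves.

*Proof.* Regard the output $\eta$ as a last solve $(\eta^{-1}I,0)$, and pad the earlier ones so that there are exactly $n+1$ solves.

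Call a solve *settled* at a stage if its answer lies outside $U$. By (T1), every descendant penalty agrees with $\psi$ near this answer. By convexity, it has the same answer, and it has the same germ there. The next solve is therefore the same for all descendants.

Descend the tree, testing the first unsettled solve at each new stage. By (T2), one can settle a solve at every level. This proves the first claim.

Now choose the children independently and uniformly, and let $T\le D$ be the number of tests made. Each test succeeds with conditional probability at least $\frac14$, so $\frac14\mathbb ET\le n+1$. If a solve remains unsettled, then $T=D$. This has probability at most $4(n+1)/D\le\frac12$. □

In our trees, missing a leaf will mean failing to return an $\varepsilon$-solution. Given a correct algorithm, we apply the lemma to its truncation after $n$ solves. It follows that the algorithm needs at least $D$ solves on some leaf, and at least $\frac12\lfloor D/8\rfloor$ on average over the leaves. The latter bound also holds for randomized algorithms, by conditioning on their random choices.

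### 4.2 *The square root bound*

Here $\delta=1$. For a unit vector $u$, put

$$q(x)=\tfrac12(1-\|x\|^2),\qquad Q_u(x)=|q(x)|+\|x-u\|^2,\qquad U(u,R)=\{Q_u<R^2\}.$$

We use the functions

$$V(x)=c+mq(x)+2\|x-u\|^2+aQ_u(x),\qquad a\ge0,\quad[m-a,m+a]\subset[1,2]. \tag{4.1}$$

Such a function is the maximum of the two quadratics $c+\mu q+(2+a)\|x-u\|^2$ with $\mu=m\pm a$. Their Hessians are at least $2I$, so $V$ is strongly convex. Its subgradients have the form

$$-\mu x+(4+2a)(x-u),\qquad\mu\in[m-a,m+a]. \tag{4.2}$$

The kink along the unit circle leaves $1/\eta^\dagger$ undetermined within $[m-a,m+a]$.

We call a stage *of type $(a,R)$* if, for some $V$ as in (4.1), we have $U=U(u,R)$, $\psi\ge V$ everywhere, and $\psi=V$ on $U$.

**LEMMA 4.2** Let $a>0$, $0<R\le1$ and $0\le a'\le a/8$. Every stage of type $(a,R)$ has four children of type $(a',2^{-13}a^2R)$ that satisfy (T1), and satisfy (T2) for all solves (2.4).

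*Proof.* Note that $a\le\frac12$. Put $\rho=aR/32$ and $R'=a\rho/256=2^{-13}a^2R$. Let $u_1=u$, and let $u_2$ be a unit vector with $\|u_2-u\|=\rho$. For $u'\in\{u_1,u_2\}$ and $m'=m\pm a/4$, define

$$V'=c+6\rho^2+m'q+2\|x-u'\|^2+a'Q_{u'},\qquad\psi'=\max\{\psi,V'\},\qquad U'=U(u',R').$$

*The modification is local.* Write $Q=Q_u(x)$. Since $\|x-u'\|^2-\|x-u\|^2\le2\rho\sqrt Q+\rho^2$, we have

$$V'-V\le9\rho^2+6\rho\sqrt Q-\tfrac58aQ.$$

If $Q\ge R^2/4$, then $\rho\le a\sqrt Q/16$, and the right-hand side is negative. Thus $\psi'=\psi$ outside the compact set $\{Q\le R^2/4\}\subset U$.

On $U'$ we have $Q<R'^2+(\rho+R')^2<2\rho^2$. Hence $U'\subset U$, and on $U'$,

$$\psi=V\le c+m'q+(2+\tfrac54a)Q<c+m'q+6\rho^2\le V'.$$

So $\psi'=V'$ on $U'$. This proves (T1) and the assertion about the type.

*No solve succeeds for all four children.* Suppose that for some $(M,b)$ all four answers lie in their sets $U'$. Denote by $x_i^\pm$ the answer for $u'=u_i$ and $m'=m\pm a/4$. By (4.2),

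$$Mx_i^\pm-b=\mu_i^\pm x_i^\pm-(4+2a')(x_i^\pm-u_i),\qquad|\mu_i^\pm-(m\pm a/4)|\le a'.$$

Put $\Delta^\pm=x_1^\pm-x_2^\pm$, $z^\pm=\frac12(x_1^\pm+x_2^\pm)$ and $\mu^\pm=\frac12(\mu_1^\pm+\mu_2^\pm)$. Subtraction gives

$$M\Delta^\pm=\mu^\pm\Delta^\pm+(\mu_1^\pm-\mu_2^\pm)z^\pm+E^\pm,\qquad\|E^\pm\|\le10R'. \tag{4.3}$$

Both vectors $\Delta^\pm$ lie within $2R'\le\rho/8$ of $u_1-u_2$. Therefore

$$\|\Delta^\pm\|\le\tfrac98\rho,\qquad\langle\Delta^+,\Delta^-\rangle\ge\tfrac12\rho^2.$$

Moreover, $|\langle z^\pm,\Delta^\pm\rangle|=|q(x_1^\pm)-q(x_2^\pm)|\le2R'^2$ and $\|z^+-z^-\|\le2R'$. Hence $|\langle z^\pm,\Delta^\mp\rangle|\le3R'\rho$. Since $|\mu_1^\pm-\mu_2^\pm|\le\frac18$, equation (4.3) yields

$$\big|\langle M\Delta^\pm,\Delta^\mp\rangle-\mu^\pm\langle\Delta^+,\Delta^-\rangle\big|\le12R'\rho.$$

The matrix $M$ is symmetric, so it drops out when the two signs are compared. As $\mu^+-\mu^-\ge a/4$, we obtain $a\rho^2/8\le24R'\rho$. This contradicts $R'=a\rho/256$. □

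**THEOREM 4.3** Let $D\ge1$ be an integer with $\max\{\sigma,\varepsilon\}\le2^{-6(D+2)^2}$. Every deterministic algorithm with solves (2.4) has cost at least $D$ on $\mathcal P_\sigma$.

*Proof.* Start from $\psi=V$ with $m=\frac32$, $a_0=\frac12$ and $R_0=1$. Apply Lemma 4.2 repeatedly with $a'=a/8$, except at the last level, where we take $a'=0$. Then $a_k=2^{-3k-1}$ for $k<D$, and $R_{k+1}=2^{-6k-15}R_k$. Thus

$$R_D=2^{-3D^2-12D},\qquad R_D^2/5>2^{-6(D+2)^2}.$$

At a leaf, $\psi=c+mq+2\|x-u\|^2$ on $U=U(u,R_D)$. Hence $x_{1/m}=u$, and $\eta^\dagger=1/m\in[\frac12,1]$ solves (1.3).

If $x_\eta\notin U$, then $Q_u(x_\eta)\ge R_D^2$, and (2.2) gives

$$|d(\eta)-1|\ge R_D^2/5. \tag{4.4}$$

If $x_\eta\in U$, then $x_\eta=4u/(4+\eta^{-1}-m)$. For $|\ln(\eta m)|\le1$ this gives

$$|d(\eta)-1|=\frac{|\eta^{-1}-m|}{4+\eta^{-1}-m}\ge\frac{|\ln(\eta m)|}{16}.$$

Together the two cases show that every leaf belongs to $\mathcal P_\sigma$. By (4.4), the output on a missed leaf is not an $\varepsilon$-solution. Lemma 4.1 completes the proof. □

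### 4.3 *Regular problems and random noise levels*

Fix $W\in[1,\infty]$, and permit only solves with $\lambda_{\max}(M)\le W\lambda_{\min}(M)$. The value $W=1$ covers classical solves, and $W=\infty$ means no restriction.

Fix also an integer $D\ge1$ and $0<\tau\le\frac14$. Let $\chi\in C_c^\infty(B(0,1))$ equal 1 on $B(0,1-\tau)$, with first and second derivatives of size $O(\tau^{-2})$. For a small absolute constant $c_0\le\frac18$, put

$$R_0=\tfrac12,\qquad h_k=c_0\tau^2R_k,\qquad R_{k+1}=\frac{h_k}{70}\max\{h_k,W^{-1}\}. \tag{4.5}$$

We build penalties recursively. A *cell* of level $k$ is an open ball $B(\gamma u,R_k)$, with $\gamma\in[1,2]$, on which the penalty built so far equals $\frac12\|x-z\|^2$ plus a constant, and $u=z/\|z\|$. We start from $\psi=\frac12\|x-z\|^2$ with $\|z\|=\frac72$, and from the cell with $\gamma=\frac32$.

To refine a cell of level $k<D$, let $e$ be the rotation of $u$ by a right angle. Choose

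$$g\in\{0,\;h_ku,\;h_ke,\;-h_ke\},$$

and subtract from the penalty the function

$$\langle g,x-\gamma u\rangle\,\chi\big((x-\gamma u)/R_k\big). \tag{4.6}$$

On $B(\gamma u,(1-\tau)R_k)$ this replaces $z$ by $z+g$. Put $u_g=(z+g)/\|z+g\|$. The subcells are the balls $B(\gamma_ju_g,R_{k+1})$, where

$$\gamma_j=\gamma+2jR_{k+1},\qquad j\in\mathbb Z,\qquad|\gamma_j-\gamma|\le(1-2\tau)R_k+R_{k+1}.$$

Each subcell is refined in turn, with its own choice of $g$. The numbers $\gamma_j$ do not depend on these choices.

Since $\sum h_k<\frac12$, we always have $3\le\|z\|\le4$, and so $\|u_g-u\|\le h_k$. The subcells are disjoint. They lie in $B(\gamma u,(1-\tau)R_k)$ because $2R_{k+1}+2h_k\le\tau R_k$. At any point, therefore, at most one of the functions (4.6) has a nonzero Hessian. For $c_0$ small enough, every penalty obtained is smooth and satisfies

$$\tfrac12I\le\nabla^2\psi\le\tfrac32I. \tag{4.7}$$

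Now fix a chain of nested cells of levels $0,\dots,D$ through its indices $j$, and fix the choices in all cells off the chain. Define the stage of depth $k$ by taking for $U$ the $k$th cell of the chain, and by omitting the refinements of this cell and its descendants. The four choices of $g$ in that cell give four children.

**LEMMA 4.4** These stages form a resisting tree for the permitted solves.

*Proof.* Property (T1) holds by construction. Write $h=h_k$ and $R'=R_{k+1}$, and suppose that all four answers $x^g$ lie in their subcells $B(\gamma'u_g,R')$. The penalty is quadratic there, so

$$x^g/\gamma'=T(z+g+b),\qquad T=(I+M)^{-1}/\gamma',\qquad\|x^g/\gamma'-u_g\|<R'.$$

Put $\omega=(\|z\|^2+h^2)^{1/2}\le\sqrt{17}$, so that $u_{\pm he}=(z\pm he)/\omega$. Since $x^g$ is affine in $g$,

$$4R'>\|u_{he}+u_{-he}-2u\|=2(1-\|z\|/\omega)\ge h^2/17.$$

Next, $u_{hu}=u$ gives $h\|Tu\|<2R'$. Comparing $g=he$ with $g=-he$ gives $h\|Te\|>h/\omega-R'$. If $W<\infty$, then $\|Te\|\le W\|Tu\|$, and hence $h/\sqrt{17}<3WR'$.

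Thus $R'>\max\{h^2/68,\;h/(13W)\}$, which contradicts (4.5). □

**THEOREM 4.5** There are absolute constants $c,C>0$ with the following property. For $\varepsilon\le\frac12$, every deterministic algorithm whose solves have condition number at most $W$ has

(a) cost at least $\max\{cL/\log_2(4W),\;\log_2L\}-C$ on $\mathcal P_{1/8}$;

(b) cost at least $c\max\{L/\log_2(4WL),\;\log_2L\}-C$ on $\mathcal Q$.

*Proof.* Let $B(\gamma u,R_D)$ be a cell of level $D$, and let $|\delta-\gamma|\le R_D/2$. Then $\eta^\dagger=\delta/(\|z\|-\delta)$ solves (1.3), with $x_{\eta^\dagger}=\delta u$. By (2.2), an $\varepsilon$-solution has $\|x_\eta-\delta u\|\le2\sqrt{3\varepsilon}$. Missing the leaf therefore means failure as soon as $\varepsilon<R_D^2/48$.

With $\theta=c_0^2\tau^4/70$, recursion (4.5) gives $R_{k+1}\ge\theta R_k\max\{R_k,W^{-1}\}$. Hence $R_D\ge\frac12(\theta/W)^D$ and $R_D\ge(\theta/2)^{2^D}$. Thus $\varepsilon<R_D^2/48$ whenever

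$$L>C_1\min\{D\log_2(W/\tau),\;2^D\log_2(1/\tau)\}, \tag{4.8}$$

where $C_1$ is an absolute constant.

(a) Take $\tau=\frac14$, $\delta=\frac32$ and the chain with all $j=0$. Then $\eta^\dagger\in[\frac35,1]$. Differentiating $x_\eta+\eta\nabla\psi(x_\eta)=0$ and using (4.7), we find, for $\ln\eta\le1$,

$$\frac{\mathrm d\ln d(\eta)}{\mathrm d\ln\eta}=\frac{\langle x_\eta,(I+\eta\nabla^2\psi(x_\eta))^{-1}x_\eta\rangle}{\|x_\eta\|^2}\ge\frac1{1+3\eta/2}\ge\frac16.$$

Since $1-\exp(-s/6)\ge s/8$ on $[0,1]$, every leaf is $\frac18$-regular. By Lemmas 4.1 and 4.4, the cost is at least $D$ for every $D$ satisfying (4.8). This proves (a).

(b) Take $\tau=1/(4D)$, and make all choices of $g$ independently and uniformly. For $\eta=\frac14$ and $\eta=4$, the minimizers for the initial quadratic have norms $0.7$ and $2.8$. They lie outside the closure of the first cell, so the refinements do not change them. Every resulting problem thus belongs to $\mathcal Q$.

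The intervals $(\gamma_j-R_{k+1},\gamma_j+R_{k+1})$ cover at least a fraction $1-2\tau$ of $(\gamma-R_k,\gamma+R_k)$. With probability at least $\frac12(1-2\tau)^D\ge\frac14$, the random $\delta$ therefore satisfies $|\delta-\gamma|\le R_D/2$ for a cell of level $D$. Condition on such a $\delta$ and on the choices off its chain. Under (4.8), Lemmas 4.1 and 4.4 give a conditional mean of at least $\frac12\lfloor D/8\rfloor$ solves.

Hence some penalty has mean cost at least $\frac18\lfloor D/8\rfloor$. Taking the largest $D$ allowed by (4.8) proves (b). □

*Proof of Theorem 2.4.* The upper bounds in the right column are Theorem 3.3, after five initial bisections, and Corollary 3.4. In the left column, bisection costs $L+O(1)$ solves, because $\ln d$ is 1-Lipschitz in $\ln\eta$ by Lemma 2.2(b). The bound on $\mathcal Q$ is Theorem 3.6.

Since $\mathcal P_{1/8}\subset\mathcal P_\sigma$, Theorem 4.5 with $W=1$ gives the lower bounds in the left column. With $W=\infty$, it gives $\log_2L-C$ on $\mathcal P_\sigma$ and $c\log_2L-C$ on $\mathcal Q$. Theorem 4.3 gives the further lower bound

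$$\sqrt{\tfrac16\min\{L,\log_2(1/\sigma)\}}-3$$

on $\mathcal P_\sigma$. For small $\varepsilon$ the additive constants are absorbed. The statement on randomized algorithms follows from the observation after Lemma 4.1. □

**REMARK 4.6** The weights $w$ in Algorithm 1 grow, but never exceed $\varepsilon^{-2}$. In line 3, $w=1/\beta<1/\varepsilon$. In pass $k\ge1$ of line 4, $w=1/(4R_{k-1}^2)$ with $R_{k-1}\ge\beta>\varepsilon$. Theorem 4.5(a) shows that some growth is unavoidable, since with bounded condition numbers the cost is again of order $L$.

The hard penalties depend on $\varepsilon$. The lower bounds therefore do not conflict with the eventual superlinear convergence of secant methods on a fixed semismooth problem.

## 5. Concluding remarks

For least-squares fidelity and general convex penalties, we have determined the order of the number of exact solves needed by the discrepancy principle, both in the worst case and on average over the noise level. Appending one row to the operator reduces these orders from $L$ and $L/\log L$ to $\sqrt L$ and $\log L$. No other quadratic modification of the fidelity improves them.

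The results count solves, not arithmetic operations. In Newton-type and reweighted least-squares solvers the extra row is a rank-one update of each linear system, but its large weight may slow down first-order solvers. We have not tested the method numerically. Inexact minimization and nonquadratic fidelities, such as the $L^1$–TV model of Jin *et al.* (2012), are not covered by the analysis.

## References

Aravkin, A. Y., Burke, J. V., Drusvyatskiy, D., Friedlander, M. P. & Roy, S. (2019) Level-set methods for convex optimization. *Math. Program.*, **174**, 359–390.

Becker, S., Fadili, J. & Ochs, P. (2019) On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.*, **29**, 2445–2481.

Bonnans, J. F. (1994) Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, **29**, 161–186.

Jin, B., Zhao, Y. & Zou, J. (2012) Iterative parameter choice by discrepancy principle. *IMA J. Numer. Anal.*, **32**, 1714–1732.

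Kunisch, K. & Zou, J. (1998) Iterative choices of regularization parameters in linear inverse problems. *Inverse Problems*, **14**, 1247–1264.

Li, Q., Sun, D. & Yuan, Y. (2024) An efficient sieving-based secant method for sparse optimization problems with least-squares constraints. *SIAM J. Optim.*, **34**, 2038–2066.

Ma, C., Ma, J. & Sun, D. (2026) A level set method with secant iterations for the least-squares constrained nuclear norm minimization. Preprint, arXiv:2603.12812.

Mairal, J. & Yu, B. (2012) Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Morozov, V. A. (1966) On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, **7**, 414–417.

Nemirovsky, A. S. & Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Novak, E., Ritter, K. & Woźniakowski, H. (1995) Average-case optimality of a hybrid secant-bisection method. *Math. Comp.*, **64**, 1517–1539.

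Sikorski, K. (1982) Bisection is optimal. *Numer. Math.*, **40**, 111–117.

van den Berg, E. & Friedlander, M. P. (2008) Probing the Pareto frontier for basis pursuit solutions. *SIAM J. Sci. Comput.*, **31**, 890–912.

Wright, S. J. (1998) Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, **11**, 253–275.

Xie, J. & Zou, J. (2002) An improved model function method for choosing regularization parameters in linear inverse problems. *Inverse Problems*, **18**, 631–643.

Ye, Y. (1994) Combining binary search and Newton's method to compute real roots for a class of real functions. *J. Complexity*, **10**, 271–280.
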